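# Adaptive and Efficient Tracking of Small Changes in Online Matrix Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing data-dependent tracking bounds for online matrix prediction charge each switch of the comparator as much as learning a new matrix from scratch. We show that the right charge is the squared Bures distance. Let $V$ be the second-order loss of a comparator sequence and $Q$ its quadratic variation in this distance. Our algorithm knows neither quantity and has regret $O(\sqrt{VC}+C)$, where $C=(1+Q\log^2T)\log(KT)$, for $K\times K$ matrices and $T$ rounds. Its cost per round is polynomial in $K$ and $\log T$. The bound is optimal in two senses. For *every* sequence of matrices, regret of order $\sqrt{VQ}$ is unavoidable even if the learner is told the sequence and only the timing is hidden. In the worst case, the logarithmic factors are necessary too. As an application, we obtain the near-minimax regret $\widetilde O(\sqrt{T(n+F)})$ for online max-cut, gambling and collaborative filtering when the $n$ vertices, teams or users undergo $F$ individual changes.

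## 1 Introduction

We consider online matrix prediction in a changing environment. In round $t=1,\dots,T$, a learner picks $W_t$ from the spectraplex $\Omega_K=\{W\succeq0:\operatorname{Tr}W=1\}$. It then sees a symmetric matrix $Z_t$ with spectral norm $\|Z_t\|\le1$ and pays $\operatorname{Tr}(W_tZ_t)$. Diagonal matrices give prediction with expert advice. The *tracking regret* against a comparator $U=(U_1,\dots,U_T)$ is
$$\mathrm{TR}(U)=\sum_{t=1}^T\operatorname{Tr}\big((W_t-U_t)Z_t\big).$$
For comparators with $S$ constant segments, Lu and Zhang (2019) proved the second-order bound
$$O\Big(\sqrt{SV\log(KT/S)}+S\log(KT/S)\Big),\qquad V=\sum_{t=1}^T\operatorname{Tr}(U_tZ_t^2),\tag{1}$$
for an algorithm tuned with $S$ and $V$.

This bound treats all switches alike, which is costly in the problems that motivate matrix prediction (Hazan et al., 2012). There the typical change is local: one user changes taste, one team moves in the ranking, or one vertex crosses the cut. For max-cut on $n$ vertices with $F$ vertex flips, counting switches gives $\widetilde O(\sqrt{Tn(1+F)})$, where $\widetilde O$ hides logarithms. Exponential weights over all sequences of cuts gives $\widetilde O(\sqrt{T(n+F)})$, but takes exponential time. Path length does not close the gap, because every norm must charge $\Omega(\sqrt n)$ for some flip (Proposition 1).

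We determine what a switch should cost. The *Bures distance* between positive semidefinite matrices is given by
$$B(U,U')^2=\operatorname{Tr}U+\operatorname{Tr}U'-2\operatorname{Tr}\big(U^{1/2}U'U^{1/2}\big)^{1/2}.$$
On diagonal matrices it is the Hellinger distance. We define the *Bures variation* of a comparator on an interval $J$ as
$$Q(J)=\max_{t_0<\dots<t_p\text{ in }J}\ \sum_{k=1}^pB(U_{t_{k-1}},U_{t_k})^2,\tag{2}$$
where $p$ is arbitrary, and write $Q=Q([T])$. It is at most $2(S-1)$ and at most the nuclear-norm path length, and it can be polynomially smaller than both. Our results are as follows.

- **Upper bound (Theorem 1).** One efficient algorithm has regret $O(\sqrt{VC}+C)$, with $C=(1+Q\log^2T)\log(KT)$, against all comparators at once. In the definition of $V$, the matrix $Z_t$ may be replaced by the error of any prediction of $Z_t$.
- **Optimality on every route (Theorem 2).** A learner who is told the whole list of matrices that the comparator will visit still suffers $\Omega(\sqrt{VQ})$.
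- **Optimality of the logarithms (Theorem 3).** If $K\ge T^\gamma$, $Q\ge1$ and $C\le V\le T^{1-\gamma}$ for a fixed $\gamma>0$, the minimax regret is $\Theta(\sqrt{VQ\log K}\,\log T)$.
- **Local changes (Theorem 4).** In max-cut, gambling and collaborative filtering, an efficient learner pays only a polylogarithmic amount per local change.

The algorithm is mirror descent on a larger matrix, which records corrections to a *square root* of the comparator at all dyadic time scales. The main step of the analysis shows that the rows and columns of expired corrections can simply be deleted. This keeps the order of the matrix at $O(K\log T)$ instead of $O(KT)$.

## 2 Related Work

### 2.1 Static Regret

Second-order bounds originate with the Prod algorithm of Cesa-Bianchi et al. (2007). Steinhardt and Liang (2014) combined them with loss predictions and extended them to the matrix updates of Tsuda et al. (2005). For experts, Chen et al. (2021) removed the need to tune the learning rate. We borrow their device of placing several learning rates inside one weighted entropy. Gong et al. (2025) adapt to the entropy of a fixed comparator matrix. Hazan et al. (2012) obtained efficient $\widetilde O(\sqrt{nT})$ static regret for max-cut and gambling through semidefinite embeddings, which we also use. Christiano (2014) removed the logarithm for max-cut.

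### 2.2 Tracking Regret

The share and projection updates are due to Herbster and Warmuth (1998, 2001). Bounds in terms of path length were given by Cesa-Bianchi et al. (2012) for experts, and by György and Szepesvári (2016) and Chen et al. (2024) for matrices. The last paper also applies quantum channels between rounds, in order to model dynamics. Lu and Zhang (2019) asked for data-dependent tracking with unknown $S$ and $T$, and for a tracking version of the Steinhardt–Liang bound. Chen et al. (2021) gave such bounds for experts, again with a full charge per switch.

Dyadic decompositions of a vector comparator appear in Zhang et al. (2023) and Jacobsen and Orabona (2024). The latter show that the sum of squared consecutive steps cannot control regret, whereas a multiscale analogue can. These decompositions are linear in the comparator, and Proposition 1 explains why we need a nonlinear one.

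The closest construction is that of Herbster et al. (2020), who combine a tree kernel over time with matrix exponentiated gradient for multitask learning. Our lifting follows their idea, which could also be used to handle local changes. Their algorithm is tuned in advance and takes time cubic in the number of past rounds on every round. To our knowledge, the deletion step, the characterization by Bures variation and the lower bounds in Theorems 2 and 3 are new.

## 3 Algorithm

We first describe the lifted space, then state the algorithm and its guarantee, and finally give the lower bounds.

### 3.1 Mirror Descent on a Lifted Cone

The applications need a slightly more general protocol. Before round $t$, the learner receives a symmetric *hint* $M_t$ and a closed convex set $\mathcal K_t$ of positive semidefinite matrices that contains a positive definite one. Both $W_t$ and $U_t$ must lie in $\mathcal K_t$. We assume that $G_t=Z_t-M_t$ satisfies $\|G_t\|\le2$, and we put
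$$V(J)=\sum_{t\in J}\operatorname{Tr}(U_tG_t^2),\qquad\tau=\max\{1,\operatorname{Tr}U_1,\dots,\operatorname{Tr}U_T\}.$$
The setting of Section 1 is $\mathcal K_t=\Omega_K$ and $M_t=0$.

We use the following standard description of $B$ (Uhlmann, 1976; Bhatia et al., 2019).

**Fact 1.** *If $U=AA^\top$ and $U'=A'A'^\top$ for matrices $A,A'$ of the same shape, then $B(U,U')\le\|A-A'\|_{\mathrm F}$. For every square factor $A$ of $U$, some square factor $A'$ of $U'$ attains equality.*

With the Powers–Størmer (1970) inequality, this shows that $B(U,U')^2$ is at most the nuclear norm of $U-U'$. The comparisons after (2) follow.

Let $T\ge2$ and $L=\lceil\log_2T\rceil$. For $j=0,\dots,L$, the *cells of level $j$* are the sets $\{k2^j+1,\dots,(k+1)2^j\}$ with $k\ge0$. We work in dimension $d=(L+1)K$, with one block of $K$ coordinates per level. Define
$$E=\big(L^{-1/2},\dots,L^{-1/2},1\big)^\top\otimes I_K\in\mathbb R^{d\times K},\qquad\text{so that }E^\top E=2I_K.$$
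A matrix $X\succeq0$ of order $d$ represents the prediction $E^\top XE$. Let $\Pi_t$ be the coordinate projector onto the blocks $j$ with $2^j\nmid t$. These are the levels at which $t$ and $t+1$ share a cell.

To see the purpose of this space, write $U_t=A_tA_t^\top$ and express $A_t$ as a sum of corrections, one for each cell containing $t$. Stacking the rescaled corrections gives a matrix $\Phi_t$ with $U_t=E^\top\Phi_t\Phi_t^\top E$. So $U_t$ is linear in $\Phi_t\Phi_t^\top$, and a correction contributes only its *squared* norm to the trace of that matrix. Trace is what a learner pays for when it uses the relative entropy
$$D(X\|Y)=\operatorname{Tr}(X\log X-X\log Y-X+Y)\ge0.$$

### 3.2 Proposed Algorithm

**Algorithm 1: Prod on a Lifted Cone (PLC)**

Set $\epsilon=1/(KT^3)$. For $i=0,\dots,L$, set $\eta_i=2^{-i-3}$ and $P_{1,i}=\epsilon I_d$. In round $t$:

1. Let $(X_{t,i})_i$ minimize
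$$\sum_i\Big[\operatorname{Tr}(E^\top X_iE\,M_t)+\frac1{\eta_i}D(X_i\|P_{t,i})\Big]$$
over all $X_i\succeq0$ with $\sum_iE^\top X_iE\in\mathcal K_t$.
2. Play $W_t=\sum_iE^\top X_{t,i}E$ and observe $Z_t$.
3. Set $Y_{t,i}=\exp\big(\log X_{t,i}+\log(I_d-\eta_iEG_tE^\top)\big)$.
4. Set $P_{t+1,i}=(1-1/T)\,\Pi_tY_{t,i}\Pi_t+\epsilon I_d$.

Step 3 is the matrix Prod update. Step 4 is a share update that also deletes the rows and columns of the cells that have just ended.

**Theorem 1.** *Let $\lambda=\log(3\tau KT^6)$ and $C(J)=\lambda\big(\tau+L^2Q(J)\big)$. For every comparator and every partition of $[T]$ into intervals $J_1,\dots,J_S$, PLC satisfies*
$$\mathrm{TR}(U)\le\sum_{s=1}^S\Big(6\sqrt{C(J_s)V(J_s)}+16\,C(J_s)\Big)+32.$$

**Remark 1.** The trivial partition gives the bound in the abstract. On $\Omega_K$, the partition into constant segments has $Q(J_s)=0$ and gives
$$O\Big(\sum_s\sqrt{V(J_s)\log(KT)}+S\log(KT)\Big).$$
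With $M_t=0$, this yields (1) without knowledge of $S$ or $V$, with $\log(KT)$ in place of $\log(KT/S)$. With $M_t=Z_{t-1}$, it is a tracking version of the Steinhardt–Liang path-length bound for matrices.

**Remark 2.** On $\Omega_K$ and in Section 4, the set $\mathcal K_t$ restricts a single linear functional $\operatorname{Tr}(WN_t)$ to an interval. Then
$$X_{t,i}=\exp\big(\log P_{t,i}-\eta_iE(M_t+\mu N_t)E^\top\big)$$
for a scalar multiplier $\mu$, and $\operatorname{Tr}(W_tN_t)$ is monotone in $\mu$. Step 1 is therefore a one-dimensional search, which we treat as exact. Each evaluation takes $O(K^3\log^4T)$ operations, and the state consists of $O(K^2\log^3T)$ numbers. For experts the matrices split into $K$ independent blocks, and both costs are linear in $K$.

**Remark 3.** If $T$ is unknown, restart PLC with horizons $2^{2^k}$, $k=0,1,\dots$. This adds $O(\log\log T)$ intervals to the partition and changes $L$ and $\lambda$ by constant factors.

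### 3.3 Lower Bounds

Here $\mathcal K_t=\Omega_K$ and $M_t=0$. For a class $\mathcal C$ of comparators, define the minimax regret
$$\mathrm{MR}(\mathcal C,v)=\inf_{\text{learner}}\ \sup\ \mathbb E[\mathrm{TR}(U)].$$
The supremum is over loss sequences with $\|Z_t\|\le1$ and over $U\in\mathcal C$ with $V\le v$. The learner may randomize, and it knows $\mathcal C$ and $v$.

A *route* is a list $R_1,\dots,R_m\in\Omega_K$. A comparator *follows* the route if $U_t=R_{\sigma(t)}$ for a nondecreasing surjection $\sigma:[T]\to[m]$. All such comparators have the same Bures variation, which we call the variation of the route.

**Theorem 2.** *Let $\mathcal C$ be the class of comparators that follow a given route of $m$ matrices with variation $q>0$. If $v\ge q$ and $T\ge3mv/q$, then $\mathrm{MR}(\mathcal C,v)\ge\frac14\sqrt{vq}$.*

Thus, in this range, $\mathrm{MR}(\mathcal C,v)=\widetilde\Theta(\sqrt{vq})$ for each individual route with $q\ge1$. PLC attains this rate without being told the route. For unknown routes, its logarithmic factors are needed as well.

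**Theorem 3.** *Let $\mathcal C_q$ be the class of comparators with $Q\le q$, where $q\ge1$. Put $n=\lfloor\min\{T/(4v),\sqrt K/2\}\rfloor$. If $n\ge28$ and $v\ge q\log^2n\,\log K$, then*
$$\mathrm{MR}(\mathcal C_q,v)\ge\tfrac1{60}\sqrt{vq\log K}\,\log n,$$
*even if all losses and comparators are diagonal. Consequently, for fixed $\gamma>0$ and large $T$, if $K\ge T^\gamma$ and $q\log^2T\log K\le v\le T^{1-\gamma}$, then*
$$\mathrm{MR}(\mathcal C_q,v)=\Theta\big(\sqrt{vq\log K}\,\log T\big),$$
*with constants depending only on $\gamma$.*

## 4 Application to Local Changes

Consider $n\ge2$ objects. In round $t$, the learner receives a pair $i_t\ne j_t$ and predicts $\hat y_t\in[-1,1]$. It then sees a convex $1$-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$.

A comparator assigns to object $i$ a vector $u_{i,t}$, of any dimension, with $\|u_{i,t}\|_2^2\le\beta$, where $\beta\ge1$. It predicts $y_t=\langle u_{i_t,t},u_{j_t,t}\rangle$, which must lie in $[-1,1]$. Its number of *local changes* is
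$$F=\#\{(i,t):u_{i,t+1}\ne u_{i,t}\}.$$

We run PLC with $K=n$, $M_t=0$ and $\mathcal K_t=\{W\succeq0:|W_{i_tj_t}|\le1\}$. We predict $\hat y_t=(W_t)_{i_tj_t}$ and feed back
$$Z_t=\tfrac{g_t}2\big(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top\big),$$
where $g_t\in[-1,1]$ is a subgradient of $\ell_t$ at $\hat y_t$. Neither $\beta$ nor $F$ is an input.

**Theorem 4.** *Let $H=(n+F\log^2T)\log(\beta nT)$. For every such comparator,*
$$\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(y_t)\big)=O\Big(\beta\min\Big\{\sqrt{HT},\ \sqrt{H\textstyle\sum_tg_t^2}+H\Big\}\Big).$$
*In particular, the following bounds hold.*

| Problem | Comparator predicts | One change | Regret |
|---|---|---|---|
| Max-cut | $x_ix_j$, with $x\in\{\pm1\}^n$ | a vertex changes side | $O\big(\sqrt{T(n+F\log^2T)\log(nT)}\big)$ |
| Gambling | $\pm1$, according to the order of $i$ and $j$ in a ranking | a team moves to any position | $\widetilde O\big(\sqrt{T(n+F)}\big)$ |
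| Collaborative filtering | the inner product of a user vector and an item vector | one vector is replaced | $\widetilde O\big(\beta\sqrt{T(n+F)}\big)$ |

*For max-cut and gambling with $T\ge n+F$, every learner has worst-case expected regret at least $\frac14\sqrt{T(n+F)}$.*

PLC competes with all sequences of Gram matrices of unit vectors, and not only with cuts. For a learner with this property, no analysis based on a norm can give Theorem 4. In the next statement, $p=1$ corresponds to path length.

**Proposition 1.** *Let $|\cdot|$ be a seminorm on symmetric matrices. Let $p\ge1$, $a>0$, and $T=m(n-1)$ for an integer $m\ge2a$. Suppose that a learner has expected regret at most*
$$\sqrt{T\Big(a+\max_{t_0<t_1<\cdots}\sum_k|U_{t_k}-U_{t_{k-1}}|^p\Big)}$$
*against every sequence of Gram matrices of unit vectors. Then some $x,x'\in\{\pm1\}^n$ that differ in one coordinate satisfy $|xx^\top-x'x'^\top|^p\ge\frac12(n-1)^{p/2}$.*

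In contrast, $B(xx^\top,x'x'^\top)^2\le4$ by Fact 1.

## 5 Conclusion and Future Work

Second-order tracking regret is governed by the Bures variation of the comparator. This holds on each route up to logarithms, and in the worst case up to constants in the range of Theorem 3. One efficient algorithm attains the bound without tuning, and it makes local changes cheap in the standard matrix prediction problems.

Three questions remain. We have not determined the logarithmic factors for small $K$ or for $V$ close to $T$. We do not know whether an efficient max-cut learner can avoid the logarithms of Theorem 4. Finally, we have not addressed bandit feedback.

## Appendix A. Proof of Theorem 1

We use three lemmas, which are proved in Appendix F. The first covers Steps 1–3.

**Lemma 1.** *Let $\Sigma_0,\dots,\Sigma_L\succeq0$ satisfy $\sum_iE^\top\Sigma_iE=U_t\in\mathcal K_t$. Then*
$$\operatorname{Tr}\big((W_t-U_t)Z_t\big)\le\sum_i\frac{D(\Sigma_i\|P_{t,i})-D(\Sigma_i\|Y_{t,i})}{\eta_i}+2\sum_i\eta_i\operatorname{Tr}(E^\top\Sigma_iE\,G_t^2).$$

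The second covers Step 4. Its part (b) says that when some rows of the comparator's factor are replaced, only the new rows are charged. Put $R=3\tau T^3$, so that $\lambda=\log(R/\epsilon)$.

**Lemma 2.** *Let $\Pi$ be a coordinate projector, let $Y\succ0$, and let $P=(1-1/T)\Pi Y\Pi+\epsilon I_d$. For $\Phi,\Phi'\in\mathbb R^{d\times K}$ with $\|\Phi'\|_{\mathrm F}^2\le R$, put*
$$\Delta=D(\Phi'\Phi'^\top\|P)-D(\Phi\Phi^\top\|Y)-d\epsilon.$$

*(a) In all cases, $\Delta\le\|\Phi\|_{\mathrm F}^2\log T+\lambda\|\Phi'\|_{\mathrm F}^2$.*

*(b) If $\Pi\Phi=\Pi\Phi'$, then $\Delta\le\frac2T\|\Phi\|_{\mathrm F}^2+\lambda\|(I-\Pi)\Phi'\|_{\mathrm F}^2$.*

The third lifts the comparator.

**Lemma 3.** *For each interval $J=\{a,\dots,b\}\subseteq[T]$ there are matrices $\Phi_t\in\mathbb R^{d\times K}$, $t\in J$, such that*

*(i) $E^\top\Phi_t\Phi_t^\top E=U_t$;*

*(ii) $\Pi_t\Phi_t=\Pi_t\Phi_{t+1}$ for $a\le t<b$;*

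*(iii) $\|\Phi_a\|_{\mathrm F}^2+\sum_{t=a}^{b-1}\|(I-\Pi_t)\Phi_{t+1}\|_{\mathrm F}^2\le\Gamma(J):=\tau+L^2Q(J)$.*

Properties (ii) and (iii) give $\|\Phi_t\|_{\mathrm F}^2\le\Gamma(J)$. Since $B(U_t,U_{t'})^2\le2\tau$ and $L\le T$, we also have $\Gamma(J)\le R$.

Apply Lemma 3 to each $J_s$, and fix an index $i_s$ to be chosen later. For $t\in J_s$, put $\Sigma_{t,i}=\Phi_t\Phi_t^\top$ if $i=i_s$, and $\Sigma_{t,i}=0$ otherwise. Sum Lemma 1 over $t$ and drop the nonpositive terms $-D(\Sigma_{T,i}\|Y_{T,i})/\eta_i$. This gives
$$\mathrm{TR}(U)\le2\sum_s\eta_{i_s}V(J_s)+\sum_i\frac1{\eta_i}\Big[D(\Sigma_{1,i}\|\epsilon I)+\sum_{t<T}\big(D(\Sigma_{t+1,i}\|P_{t+1,i})-D(\Sigma_{t,i}\|Y_{t,i})\big)\Big].$$

The eigenvalues of $\Sigma_{1,i}$ are at most $R$, so $D(\Sigma_{1,i}\|\epsilon I)\le\lambda\operatorname{Tr}\Sigma_{1,i}+d\epsilon$. For each difference, use Lemma 2(b) if $t$ and $t+1$ lie in the same interval, and Lemma 2(a) otherwise.

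Since $2^L\le2T$ and $L+1\le T$, the terms $d\epsilon$ contribute at most $2^{L+4}Td\epsilon\le32$ in total. All remaining terms that involve $J_s=\{a,\dots,b\}$ carry the factor $1/\eta_{i_s}$. Without this factor they sum to
$$\lambda\|\Phi_a\|_{\mathrm F}^2+\sum_{t=a}^{b-1}\Big(\lambda\|(I-\Pi_t)\Phi_{t+1}\|_{\mathrm F}^2+\frac2T\|\Phi_t\|_{\mathrm F}^2\Big)+\|\Phi_b\|_{\mathrm F}^2\log T$$
or less, which is at most $(\lambda+2+\log T)\Gamma(J_s)\le2C(J_s)$. Therefore
$$\mathrm{TR}(U)\le32+\sum_s\Big(\frac{2C(J_s)}{\eta_{i_s}}+2\eta_{i_s}V(J_s)\Big).$$

Fix $s$ and write $C=C(J_s)$ and $V=V(J_s)$. We have $V\le4\tau T$ and $C\ge5\tau$, so $\sqrt{C/V}\ge T^{-1/2}\ge\eta_L$. Let $\eta_{i_s}$ be the largest learning rate not exceeding $\sqrt{C/V}$, read as $+\infty$ if $V=0$. If $\eta_{i_s}=1/8$, the summand is at most $16C+2\sqrt{CV}$. Otherwise $\eta_{i_s}>\frac12\sqrt{C/V}$, and the summand is at most $6\sqrt{CV}$. ∎

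## Appendix B. Proof of Theorem 2

In all our lower bounds, the loss in round $t$ is a fixed linear loss multiplied by an independent uniform sign $\xi_t$. Every learner then has expected loss zero. Hence some realization of the signs forces regret at least minus the expected loss of a comparator chosen in hindsight. We use the inequality $\mathbb E|\xi_1+\dots+\xi_r|\ge\sqrt{r/2}$ (Szarek, 1976).

The next lemma expresses the duality between the Bures distance and the second-order loss.

**Lemma 4.** *For all $U,U'\succeq0$ there is a symmetric $Z$ with $\|Z\|\le1$ such that*
$$\operatorname{Tr}\big((U-U')Z\big)=B(U,U')^2\ge\operatorname{Tr}\big((U+U')Z^2\big).$$

Choose indices $1=k_0<\dots<k_p=m$ such that the numbers $b_l=B(R_{k_{l-1}},R_{k_l})^2$ sum to $q$. We may include the two endpoints because doing so cannot decrease the sum. Let $Z^{(l)}$ be the matrix given by Lemma 4 for the $l$-th pair. Put $r=\lfloor v/q\rfloor\ge v/(2q)$.

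Call a round *idle* if its loss is zero. Begin with one idle round. Then, for $l=1,\dots,p$, play

- $k_l-k_{l-1}$ idle rounds,
- $r$ rounds with losses $\xi_tZ^{(l)}$, and
- another $k_l-k_{l-1}$ idle rounds.

This takes at most $m(r+2)\le T$ rounds. Any remaining rounds are idle.

The comparator can walk along the route from $R_{k_{l-1}}$ to $R_{k_l}$ in either of the two idle stretches. It can therefore use the better of these two matrices during the $r$ active rounds, independently for each $l$. By Lemma 4, every such choice has $V\le r\sum_lb_l\le v$.

Let $\zeta$ be the sum of the signs in the $l$-th active stretch. Put $\alpha=\operatorname{Tr}(R_{k_{l-1}}Z^{(l)})$ and $\alpha'=\operatorname{Tr}(R_{k_l}Z^{(l)})$, so that $\alpha-\alpha'=b_l$. The comparator's loss in this stretch is
$$\min\{\zeta\alpha,\zeta\alpha'\}=\tfrac12\zeta(\alpha+\alpha')-\tfrac12|\zeta|b_l.$$
The expected regret is thus at least $\frac q2\sqrt{r/2}\ge\frac14\sqrt{vq}$. ∎

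## Appendix C. Proof of Theorem 3

We build a comparator that raises the amplitude of each useful expert logarithmically as that expert's turn approaches, and lowers it in the same way afterwards.

**The profile.** For $k\in\mathbb Z$, let
$$w(k)=\max\Big\{0,\log\frac n{1+|k|}\Big\},\qquad c=\sum_kw(k)^2.$$
We have $c\le2\int_0^n\log^2(n/y)\,dy=4n$. Also, $w(k)\ge1$ for $2\lfloor n/e\rfloor-1\ge n/2$ values of $k$. Hence $n/2\le c\le4n$.

Let $h\ge1$ be an integer and put $z=\min\{|k|,|k+h|\}$. Then $|w(k+h)-w(k)|\le\log(1+h/(1+z))$. Each value $z\ge0$ arises from at most four values of $k$, so
$$\sum_k\big(w(k+h)-w(k)\big)^2\le4\int_0^\infty\log^2(1+h/y)\,dy=\frac{4\pi^2}3h\le14h.\tag{3}$$

**The losses.** Set
$$m=\Big\lfloor\frac{\log_2K}2\Big\rfloor,\qquad p=\Big\lfloor\frac{qn}{28}\Big\rfloor,\qquad\mu=\frac{\log^2n}c,\qquad r=\Big\lfloor\frac v{\mu pm}\Big\rfloor.$$
Then $\frac13\log K\le m\le\log K$ and $\frac1{224}q\log^2n\le\mu p\le\frac1{14}q\log^2n$. The assumption on $v$ gives $r\ge1$. Moreover, $pmr\le v/\mu\le4nv\le T$.

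Label $2n\cdot2^m\le K$ of the coordinates by pairs $(g,x)\in\mathbb Z_{2n}\times\{\pm1\}^m$. Play $p$ phases, each consisting of $m$ runs of $r$ rounds, and let any remaining rounds be idle. In run $l$ of phase $s$, the loss is diagonal. Its entry at $(s\bmod2n,x)$ is $\xi_tx_l$, and its other entries are zero.

Choose $x^{(s)}\in\{\pm1\}^m$ so that $x^{(s)}_l$ is opposite in sign to the sum of the signs in run $l$ of phase $s$. For integers $s\notin[p]$, choose $x^{(s)}$ arbitrarily.

**The comparator.** In phase $s$, use $U^{(s)}=\operatorname{diag}(a_s)^2$, where
$$a_s=c^{-1/2}\sum_{b\in\mathbb Z}w(s-b)\,e_{(b\bmod2n,\;x^{(b)})}.$$
Keep $U^{(p)}$ in the idle rounds. The integers $b$ with $w(s-b)>0$ are distinct modulo $2n$. So $a_s$ is a unit vector and $U^{(s)}\in\Omega_K$.

All coefficients are nonnegative, so $\langle a_s,a_{s+h}\rangle\ge c^{-1}\sum_bw(s-b)w(s+h-b)$. Fact 1 and (3) now give
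$$B(U^{(s)},U^{(s+h)})^2\le\|a_s-a_{s+h}\|_2^2\le\frac{14h}c\le\frac{28h}n.$$
Hence $Q\le28p/n\le q$.

In phase $s$, the comparator has mass exactly $\mu$ on the coordinates with nonzero loss. All of it lies on $(s\bmod2n,x^{(s)})$. Thus $V=\mu pmr\le v$, and the expected regret is at least
$$\mu pm\sqrt{r/2}\ge\tfrac12\sqrt{v\mu pm}\ge\tfrac1{60}\sqrt{vq\log K}\,\log n.$$

Under the hypotheses of the last claim, $\lfloor T^{\gamma/2}/4\rfloor\le n\le T$, so this lower bound applies with $\log n=\Theta(\log T)$. Theorem 1 gives the matching upper bound, because $C([T])=O(q\log^2T\log K)=O(v)$. ∎

## Appendix D. Proof of Theorem 4

**The general bound.** Let $A_t$ have rows $u_{i,t}^\top$, and put $U_t=A_tA_t^\top\in\mathcal K_t$. By convexity,
$$\ell_t(\hat y_t)-\ell_t(y_t)\le g_t(\hat y_t-y_t)=\operatorname{Tr}\big((W_t-U_t)Z_t\big).$$
We have $\tau\le n\beta$. Since $Z_t^2=\frac{g_t^2}4(e_{i_t}e_{i_t}^\top+e_{j_t}e_{j_t}^\top)$, we have $V\le\frac\beta2\sum_tg_t^2$.

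By Fact 1, $B(U_t,U_{t'})^2$ is at most $4\beta$ times the number of local changes between rounds $t$ and $t'$. Hence $Q\le4\beta F$ and $C([T])=O(\beta H)$. Theorem 1 bounds the regret by $O\big(\beta\sqrt{H\sum_tg_t^2}+\beta H\big)$. This is $O(\beta\sqrt{HT})$ if $H\le T$. If $H>T$, the trivial bound $2T$ suffices.

**The three problems.** Collaborative filtering is a direct instance. Max-cut is the case $u_{i,t}\in\{\pm1\}$ and $\beta=1$.

For gambling, start with an ordered list of $n$ slots holding the initial ranking. Whenever a team moves, insert a new slot at its destination and leave its old slot empty. Number the final $n+F$ slots in order by binary strings of length $h=\lceil\log_2(n+F)\rceil$. In every round the ranking is the order of the teams' slots, and a team's slot changes only when that team moves.

We define vectors indexed by the nonempty binary strings of length at most $h$. Let $\phi(s)$ be the indicator vector of the nonempty prefixes of $s$. Let $\psi(s)$ have entry $+1$ at $z1$ for each prefix $z0$ of $s$, entry $-1$ at $z0$ for each prefix $z1$ of $s$, and zeros elsewhere. Both vectors have squared norm $h$.

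For $s\ne s'$, the supports of $\phi(s)$ and $\psi(s')$ meet only at the prefix of $s$ that ends with the first differing bit. So $\langle\phi(s),\psi(s')\rangle=\operatorname{sign}(s-s')$. Represent each team by two objects, carrying $\phi$ and $\psi$ of its slot. For a match $(i,j)$, query the first object of $i$ and the second object of $j$. The general bound applies with $2n$ objects, at most $2F$ changes, and $\beta=h$.

**The lower bound.** Let $m=\max\{\lfloor n/2\rfloor,F\}\ge(n+F)/4$. Play $m$ blocks of $r=\lfloor T/m\rfloor$ rounds with $\ell_t(y)=\xi_ty$, followed by idle rounds. If $m=\lfloor n/2\rfloor$, query disjoint pairs in different blocks. Otherwise query one pair throughout.

In both cases, a cut or a ranking with at most $F$ changes can predict the better sign in every block. The expected regret is at least $m\sqrt{r/2}\ge\frac12\sqrt{mT}\ge\frac14\sqrt{T(n+F)}$. ∎

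## Appendix E. Proof of Proposition 1

Let $\kappa$ be the largest value of $|xx^\top-x'x'^\top|$ over single flips, and let $\rho=(n-1)^{-1/2}$. For $h\in\{0\}\times\{\pm1\}^{n-1}$, put $N_h=e_1h^\top+he_1^\top$. Then
$$2N_h=(h+e_1)(h+e_1)^\top-(h-e_1)(h-e_1)^\top,$$
so $|N_h|\le\kappa/2$. The matrix $I+\rho N_h$ is the Gram matrix of the unit vectors $\rho h,e_2,\dots,e_n$. Any two such matrices are within $\rho\kappa$ in the seminorm.

In each of $m$ blocks, draw a fresh uniform $h$. For $j=2,\dots,n$, query the pair $(1,j)$ with loss $y\mapsto-h_jy$. The learner has expected loss zero. The comparator that uses $I+\rho N_h$ in each block has loss $-\rho T$. The assumed bound therefore gives
$$\rho^2T^2\le T\big(a+m(\rho\kappa)^p\big).$$
Since $\rho^2T=m\ge2a$, we obtain $(\rho\kappa)^p\ge\frac12$. ∎

## Appendix F. Proofs of Lemmas

We use three standard facts.

- **Golden–Thompson.** For symmetric $A$ and $A'$, $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$.
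- **Operator monotonicity.** If $0\prec Y\preceq Y'$, then $\log Y\preceq\log Y'$.
- **Data processing (Lindblad, 1975).** If $X\succeq0$ and $Y\succ0$ are partitioned into $2\times2$ blocks in the same way, then $D(X_{11}\|Y_{11})+D(X_{22}\|Y_{22})\le D(X\|Y)$. In particular,
$$D(X_{11}\|Y_{11})\le D(X\|Y).\tag{4}$$

### F.1 Proof of Lemma 1

We omit the index $t$ on $X_i$, $Y_i$ and $P_i$. The objective in Step 1 is continuous, strictly convex and coercive, and the feasible set is closed and convex. If $W\in\mathcal K_t$ is positive definite, then setting every variable to $I_{L+1}\otimes W/(2L+2)$ gives a positive definite feasible point. So the minimizer exists. It is positive definite, because at a singular point the derivative in the direction of this feasible point is $-\infty$.

The tuple $(\Sigma_i)$ is feasible, so first-order optimality gives
$$\operatorname{Tr}\big((W_t-U_t)M_t\big)\le\sum_i\frac1{\eta_i}\operatorname{Tr}\big((\Sigma_i-X_i)(\log X_i-\log P_i)\big).$$
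The $i$-th trace equals $D(\Sigma_i\|P_i)-D(\Sigma_i\|X_i)-D(X_i\|P_i)$. Hence
$$\operatorname{Tr}\big((W_t-U_t)M_t\big)\le\sum_i\frac{D(\Sigma_i\|P_i)-D(\Sigma_i\|X_i)}{\eta_i}.\tag{5}$$

Put $\widehat G=EG_tE^\top$. Since $E^\top E=2I$, we have $\|\eta_i\widehat G\|\le\frac12$ and $\widehat G^2=2EG_t^2E^\top$. Golden–Thompson gives $\operatorname{Tr}Y_i\le\operatorname{Tr}X_i-\eta_i\operatorname{Tr}(X_i\widehat G)$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we obtain
$$\begin{aligned}D(\Sigma_i\|X_i)-D(\Sigma_i\|Y_i)&=\operatorname{Tr}\big(\Sigma_i\log(I-\eta_i\widehat G)\big)+\operatorname{Tr}X_i-\operatorname{Tr}Y_i\\&\ge\eta_i\operatorname{Tr}\big((X_i-\Sigma_i)\widehat G\big)-2\eta_i^2\operatorname{Tr}(E^\top\Sigma_iE\,G_t^2).\end{aligned}$$
Divide by $\eta_i$ and sum over $i$. Since $\sum_i\operatorname{Tr}((X_i-\Sigma_i)\widehat G)=\operatorname{Tr}((W_t-U_t)G_t)$, combining the result with (5) proves the lemma. ∎

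### F.2 Proof of Lemma 2

Let $\Sigma=\Phi\Phi^\top$, $\Sigma'=\Phi'\Phi'^\top$ and $\bar Y=(1-1/T)Y$. Put $f(x)=x\log x-x$ with $f(0)=0$, so that
$$D(\Sigma\|Y)=\operatorname{Tr}f(\Sigma)-\operatorname{Tr}(\Sigma\log Y)+\operatorname{Tr}Y.$$
For any $\theta>0$,
$$D(\Sigma\|\theta Y)=D(\Sigma\|Y)+\|\Phi\|_{\mathrm F}^2\log(1/\theta)-(1-\theta)\operatorname{Tr}Y.\tag{6}$$

**(a)** The left side of (6) is nonnegative. Taking $\theta=1/T$ gives
$$\operatorname{Tr}\bar Y\le D(\Sigma\|Y)+\|\Phi\|_{\mathrm F}^2\log T.$$
Since $\Sigma'\preceq RI$, $P\succeq\epsilon I$ and $\operatorname{Tr}P\le\operatorname{Tr}\bar Y+d\epsilon$, we also have
$$D(\Sigma'\|P)\le\lambda\|\Phi'\|_{\mathrm F}^2+\operatorname{Tr}\bar Y+d\epsilon.$$
These two inequalities prove (a).

**(b)** Partition the coordinates into the range of $\Pi$ and its complement. Let $A$ be the first row block of $\Phi'$, which is also the first row block of $\Phi$. Let $N$ be the second row block of $\Phi'$. Then $P=(\bar Y_{11}+\epsilon I)\oplus\epsilon I$, and operator monotonicity gives
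$$-\operatorname{Tr}(\Sigma'\log P)\le-\operatorname{Tr}(AA^\top\log\bar Y_{11})+\|N\|_{\mathrm F}^2\log(1/\epsilon).\tag{7}$$

The nonzero eigenvalues of $\Sigma'$ are those of $A^\top A+N^\top N$. The ordered eigenvalues of this last matrix lie in $[0,R]$ and dominate those of $A^\top A$. Their total excess is $\|N\|_{\mathrm F}^2$. Since $f'\le\log R$ on $(0,R]$,
$$\operatorname{Tr}f(\Sigma')\le\operatorname{Tr}f(AA^\top)+\|N\|_{\mathrm F}^2\log R.\tag{8}$$

Adding (7), (8) and the identity $\operatorname{Tr}P=\operatorname{Tr}\bar Y_{11}+d\epsilon$ yields
$$D(\Sigma'\|P)\le D(AA^\top\|\bar Y_{11})+\lambda\|N\|_{\mathrm F}^2+d\epsilon.$$
Finally, $AA^\top=\Sigma_{11}$. By (4), and by (6) with $\theta=1-1/T$,
$$D(AA^\top\|\bar Y_{11})\le D(\Sigma\|\bar Y)\le D(\Sigma\|Y)+\frac2T\|\Phi\|_{\mathrm F}^2.$$
This proves (b). ∎

### F.3 Proof of Lemma 3

For $t\in J$, let $p_j(t)$ be the first element of $J$ in the level-$j$ cell of $t$. Then
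$$a=p_L(t)\le\dots\le p_0(t)=t.$$
For $s\in J$ with $s>a$, define the *parent* $\pi(s)=p_j(s)$, where $j$ is the least level with $p_j(s)<s$. If $s=p_j(t)\ne p_{j+1}(t)$, then $p_j(s)=s$ and $p_{j+1}(s)=p_{j+1}(t)$. Thus $\pi(s)=p_{j+1}(t)$.

Put $A_a=U_a^{1/2}$. For $s=a+1,\dots,b$ in turn, use Fact 1 to choose a square factor $A_s$ of $U_s$ with $\|A_s-A_{\pi(s)}\|_{\mathrm F}=B(U_s,U_{\pi(s)})$. It follows that
$$\|A_{p_j(t)}-A_{p_{j+1}(t)}\|_{\mathrm F}=B\big(U_{p_j(t)},U_{p_{j+1}(t)}\big)\qquad(t\in J,\ j<L).\tag{9}$$

Let block $L$ of $\Phi_t$ be $A_a$. For $j<L$, let block $j$ be $\sqrt L\,(A_{p_j(t)}-A_{p_{j+1}(t)})$. Then $E^\top\Phi_t=A_t$ by telescoping, which gives (i). Block $j$ depends on $t$ only through its level-$j$ cell, which gives (ii).

The left side of (iii) counts the squared norm of the block of each cell that meets $J$ exactly once. Level $L$ contributes $\operatorname{Tr}U_a\le\tau$.

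Now fix $j<L$. Within a cell of level $j+1$, the first half that meets $J$ has a zero block. So the cell contributes at most one nonzero term at level $j$. By (9), this term equals $L\,B(U_s,U_{s'})^2$ for two rounds $s<s'$ of $J$ in that cell. These pairs occupy disjoint time intervals, so level $j$ contributes at most $L\,Q(J)$. Summing over the $L$ levels proves (iii). ∎

### F.4 Proof of Lemma 4

First suppose that $U,U'\succ0$, and put
$$\Theta=U^{-1/2}\big(U^{1/2}U'U^{1/2}\big)^{1/2}U^{-1/2}\succ0.$$
Then $U'=\Theta U\Theta$ and $B(U,U')^2=\operatorname{Tr}\big(U(I-\Theta)^2\big)$. The matrix $Z=(I-\Theta)(I+\Theta)^{-1}$ is symmetric, commutes with $\Theta$, and has norm at most $1$. Therefore
$$\operatorname{Tr}\big((U-U')Z\big)=\operatorname{Tr}\big(U(I-\Theta^2)Z\big)=B(U,U')^2.$$
Since $(I+\Theta^2)Z^2\preceq(I-\Theta)^2$, we also have
$$\operatorname{Tr}\big((U+U')Z^2\big)=\operatorname{Tr}\big(U(I+\Theta^2)Z^2\big)\le B(U,U')^2.$$

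In general, apply this argument to $U+\delta I$ and $U'+\delta I$. Let $\delta\to0$ along a sequence on which the matrices $Z$ converge. Both relations pass to the limit by continuity. ∎
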